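# How many episodes does it take to assign credit? Long-term credit assignment at a cost logarithmic in the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight methods such as Counterfactual Contribution Analysis (COCOA) reduce the variance of policy gradients by crediting only the actions that contributed to a reward. Their guarantees presuppose the true contribution coefficients, which leaves open whether anything is gained once credit has to be inferred from data. We determine the cost of this inference. It is governed by the *total contribution* $L$, the expected sum of the absolute advantages along an episode. For long horizons $T$, estimating the policy gradient to accuracy $\varepsilon$ takes $\Theta(\kappa L^2\varepsilon^{-4}\log T)$ episodes in the worst case, where $\kappa$ bounds the Fisher information of the policy in any one direction. Unbiased estimators need $\Omega(T/\varepsilon^2)$ episodes, however small $L$ is. The optimal rate is attained by Sparse Contribution Estimation (SCONE), a convex program over the time steps of a batch. It uses no critic, model or resets, and its error does not depend on the number of states, actions or parameters. SCONE is simultaneously minimax optimal for every profile of contribution sizes. For agents that explore with parameter noise, the dependence on $\kappa$ disappears. Finally, for log-linear policies with a covering base policy, the number of episodes needed to reach the *global* regularized optimum also scales as $L^2\log T$.

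## 1 Introduction

An agent that acts for $T$ steps and then receives a reward has to work out which of its actions were responsible. REINFORCE [1] credits all of them, and its variance grows linearly with $T$ even for bounded returns [2]. Perturbing the parameters instead of the actions removes the horizon from the variance, but replaces it with the number of parameters [3, 4]. Both are expensive for a large network acting over a long horizon.

Research on credit assignment rests on the expectation that this cost can be avoided when only a small part of an episode matters. Hindsight Credit Assignment (HCA) [5] and COCOA [6] express this through coefficients that quantify the influence of an action on a later outcome. Meulemans et al. [6] prove that exact coefficients give an unbiased gradient, and that for a single decision and a single reward they lower its variance. Recent analyses likewise grant the learner counterfactual simulations [7] or an oracle that identifies improvable states [8].

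Exact coefficients, however, already encode which actions are good. An agent must learn them from the same noisy rewards that make the gradient hard to estimate. The question behind these methods is therefore statistical: *when all learning is accounted for, which tasks allow credit to be assigned from far fewer than $T$ episodes?*

We answer this question with matching upper and lower bounds. A small variance under exact coefficients is not enough, as there are tasks where this variance is constant and every learner needs $\Omega(T)$ episodes. What matters is the summed absolute size of the contributions. When this sum is small, the policy gradient is close to a combination, with small $\ell_1$ norm, of score vectors that the agent has already observed. Such a combination can be found without learning any function of the state, and the horizon then enters only through the logarithm of the number of scores. The statistical tools are classical (c.f. App. A). Our contribution is this reduction, the proof that it is optimal, and its consequences for policy learning.

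## 2 Background and notation

We consider a Markov decision process (MDP) with horizon $T$, episodes $(S_t,A_t,R_t)_{t=1}^T$ and return $Z=\sum_tR_t\in[0,1]$. States include the time index. States, actions and rewards range over finite sets of arbitrary size, so partial observability is covered by taking the history as the state.

The policy $\pi_\theta$ is positive and continuously differentiable in $\theta\in\mathbb R^d$. Its *scores* $\psi_t=\nabla_\theta\log\pi_\theta(A_t\mid S_t)$ satisfy $\|\psi_t\|\le1$ at the parameters under consideration. We write $J(\theta)=\mathbb E Z$ and $\Psi=\sum_t\psi_t$, and denote the advantage of step $t$ by $\alpha_t=Q^\pi(S_t,A_t)-V^\pi(S_t)$. The policy gradient has two standard expressions [1, 9]:

$$g=\nabla J(\theta)=\mathbb E\big[(Z-\tfrac12)\Psi\big]=\mathbb E\sum_t\alpha_t\psi_t. \tag{1}$$

The scores are martingale differences, so the Fisher information of an episode is

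$$F=\mathbb E\,\Psi\Psi^\top=\mathbb E\sum_t\psi_t\psi_t^\top .$$

We let $\kappa$ be a known bound with $F\preccurlyeq\kappa I$. It involves no rewards, and measures how many steps of an episode share a direction in parameter space. We can take $\kappa=1$ when the scores within an episode are orthogonal, whereas $\kappa$ can reach $T$ when they are all parallel. Section 4.1 shows how parameter noise removes this quantity.

Let $\mathcal F_t$ be the history up to and including $A_t$, with $\mathcal F_0$ trivial. The advantages are among the increments of the Doob martingale of $Z$, which takes values in $[0,1]$. Hence

$$|\alpha_t|\le1,\qquad \mathbb E\Big[\sum_{s>t}\alpha_s^2\,\Big|\,\mathcal F_t\Big]\le\tfrac14 . \tag{2}$$

**Table 1:** Episodes needed to estimate the gradient to accuracy $\varepsilon$ at long horizons. The last two rows concern an agent with parameter noise of scale $\sigma$, and $\bar L$ is the root-mean-square version of $L$.

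| Method | Episodes |
|---|---|
| REINFORCE | $O(T/\varepsilon^2)$ |
| Any unbiased estimator, in mean square (Proposition 4) | $\Omega(T/\varepsilon^2)$ |
| SCONE (Theorem 1) | $O(\kappa L^2\varepsilon^{-4}\log T)$ |
| Any learner, even with resets (Theorem 3) | $\Omega(\kappa L^2\varepsilon^{-4}\log T)$ |
| Evolution strategies | $O(d\,\sigma^{-2}\varepsilon^{-2})$ |
| SCONE with parameter noise (Theorem 5) | $O(\bar L^2\sigma^{-2}\varepsilon^{-4}\log T)$ |

## 3 Sparse Contribution Estimation

We first quantify how much credit an episode has to distribute. We then introduce an estimator whose error depends on this amount, and show that no learner can improve on it. All proofs are in App. B and C.

### 3.1 Total contribution

**Definition 1 (Total contribution).** The *total contribution* and the *contribution profile* of a policy are

$$L=\mathbb E\sum_t|\alpha_t|,\qquad H(x)=\mathbb E\sum_t\min\{\alpha_t^2,\;x|\alpha_t|\}\quad(x>0).$$

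By Eq. 2, $H(x)\le\min\{Lx,1/4\}$ and $L^2\le T/4$. We can think of $L^2$ as the effective number of decisions that matter. It is independent of the horizon in two common situations.

- **Few decisive steps.** If at most $k$ steps per episode have a nonzero advantage, then $L^2\le k/4$ by Cauchy–Schwarz. These steps can occur at unknown, state-dependent times, arbitrarily long before the reward.
- **Few mistakes.** Since $\mathbb E\alpha_t=0$, we have $L=2\,\mathbb E\sum_t\max\{-\alpha_t,0\}$. If an episode contains on average at most $k$ steps with negative advantage, then $L\le2k$. In a task where the first mistake is fatal, every action matters and yet $L\le2$.

**Relation to contribution coefficients.** For an outcome encoding $U$ that is fully predictive of the reward, Lemma 6 of [6] states that the advantage of $a$ in $s$ equals

$$r(s,a)-\sum_{a'}\pi(a'\mid s)r(s,a')+\mathbb E\Big[\sum_{k\ge1}w(s,a,U_{t+k})R_{t+k}\,\Big|\,S_t=s\Big],$$

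with $r$ the mean reward and $w$ the COCOA coefficients. For nonnegative rewards, the triangle inequality gives

$$L\le2+\mathbb E\sum_t\sum_a\pi(a\mid S_t)\sum_{k\ge1}|w(S_t,a,U_{t+k})|\,R_{t+k}.$$

Thus $L$ is small whenever *some* such encoding has small coefficients in total. Our estimator needs neither the encoding nor its coefficients.

### 3.2 Policy gradient estimator

We collect $n=Bm$ independent episodes and split them into $B$ groups of size $m$. Let $\bar g_b$ be the average of $(Z-\frac12)\Psi$ over group $b$. This REINFORCE estimate can be dominated by noise, but its inner product with any one fixed score is accurate.

Index the $nT$ steps of the batch by $j$, and let $b(j)$ be the group containing step $j$. We estimate the alignment of each score with the gradient from the other groups:

$$y_j=\operatorname*{median}_{b\ne b(j)}\ \langle\psi_j,\bar g_b\rangle . \tag{3}$$

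SCONE then assigns a credit $\hat c_j$ to every step, penalizing the total amount of credit it hands out:

$$\hat c\in\arg\min_{c\in\mathbb R^{nT}}\ \tfrac12\Big\|\sum_jc_j\psi_j\Big\|^2-\sum_jc_jy_j+2\lambda\|c\|_1,\qquad \hat g=\sum_j\hat c_j\psi_j . \tag{4}$$

We take $\lambda=\sqrt{\kappa/m}$, and set $\hat g=0$ if no minimizer exists. Eq. 4 is a convex quadratic program that uses the scores only through their inner products.

**Theorem 1.** *Let $\delta\in(0,1)$ and $B\ge1+8\log(2nT/\delta)$. With probability at least $1-\delta$, we have $\|\hat g-g\|\le\|g\|$ and*

$$\|\hat g-g\|^2\le18\,\kappa\,H\Big(\frac1{\sqrt{\kappa m}}\Big)\le18\,L\sqrt{\frac\kappa m}.$$

Groups of $m=\lceil324\kappa L^2/\varepsilon^4\rceil$ episodes therefore give accuracy $\varepsilon$, and only logarithmically many groups are needed. The advantage can be an arbitrary function of the state, and the gradient can be dense in the coordinates of $\theta$.

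The first inequality is equivalent to $\langle\hat g,g\rangle\ge\frac12\|\hat g\|^2$. Hence, for any group size, SCONE returns with high probability either zero or an ascent direction.

**Why is it unnecessary to learn the coefficients?** SCONE competes with every way of distributing credit over the observed steps, including those that no agent could compute.

**Definition 2 (Credit rule).** A *credit rule* is a square-integrable random vector $(C_1,\dots,C_T)$ defined jointly with an episode. It may depend on the true MDP, on the future and on hidden variables. Its gradient estimate is $G=\sum_tC_t\psi_t$, and its cost is

$$\operatorname{cost}_\lambda(C)=\|\mathbb EG-g\|^2+\frac1m\,\mathbb E\|G-\mathbb EG\|^2+6\lambda\,\mathbb E\sum_t|C_t| .$$

**Proposition 2.** *Fix any credit rule. Under the conditions of Theorem 1, with probability at least $1-\delta$,*

$$\|\hat g-g\|^2\le\min\{\|g\|^2,\ 2\operatorname{cost}_\lambda(C)\}.$$

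The first two terms of the cost form the mean squared error of an oracle that applies the rule to $m$ episodes. The third is the price of not knowing the rule. Theorem 1 follows by taking suitably truncated advantages as the rule.

### 3.3 The optimal number of episodes

We call $h:(0,\infty)\to(0,\frac14]$ an *envelope* if it is continuous and nondecreasing, and $h(x)/x$ is nonincreasing. Every nonzero contribution profile is an envelope. Let $\mathcal M(T,\kappa,h)$ be the class of pairs of an MDP and a policy with horizon $T$, $F\preccurlyeq\kappa I$ and $H\le h$. Let $x_*$ be the unique positive solution of $h(x)=\kappa x^2$.

For our lower bounds, a *learner* knows the policy and the transition dynamics. It may choose its actions adaptively and restart from any state. We count only the number $n$ of rollouts that it runs to the end.

**Theorem 3.** *Let $\kappa$ and $n$ be positive integers, let $T\ge256\kappa n$, and let $h$ be an envelope. Define*

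$$\rho=\kappa\,h\Big(\min\Big\{x_*,\ \sqrt{\frac{\log(T/(\kappa n))}{\kappa n}}\Big\}\Big).$$

*(i) For every learner, there is a problem in $\mathcal M(T,\kappa,h)$ on which its estimate satisfies $\|\hat g-g\|^2\ge2^{-12}\rho$ with probability at least $1/2$.*

*(ii) If also $\kappa n\le T^{0.99}$, then on every problem in $\mathcal M(T,\kappa,h)$, SCONE satisfies $\|\hat g-g\|^2\le c_0\rho$ with probability at least $3/4$. Here $c_0$ is a universal constant, and SCONE does not use $h$.*

The theorem covers batches with $n<T/\kappa$, for which the REINFORCE bound $T/(4n)$ exceeds the trivial bound $\|g\|^2\le\kappa/4$. Two envelopes are of particular interest.

**Bounded total contribution.** For $h(x)=\min\{Lx,\frac14\}$ we obtain

$$\rho=\min\Big\{L^2,\ \frac\kappa4,\ L\sqrt{\frac{\kappa\log(T/(\kappa n))}{n}}\Big\}.$$

Let $\varepsilon\le\min\{L,\sqrt\kappa\}/200$. Once $T$ exceeds a fixed polynomial in $\kappa$, $L$ and $1/\varepsilon$, the minimax number of episodes is $\Theta(\kappa L^2\varepsilon^{-4}\log T)$. None of these factors can be improved, even with a perfect model of the transitions.

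**Low variance under exact coefficients does not make a task easy.** For $h\equiv\frac14$ and $\kappa=1$, every learner needs $\Omega(T)$ episodes to reach a small constant error. On the problems that establish this bound, COCOA with exact coefficients has variance at most $2$ (c.f. App. B.4).

**Bias is necessary.** The standard Cramér–Rao argument (c.f. [10]) shows that no unbiased method can match SCONE. This includes REINFORCE with any learned baseline or control variate that preserves unbiasedness.

**Proposition 4.** *Let $L>0$ and let $\kappa\le T$ be a positive integer. Suppose that a learner is unbiased on all problems with horizon $T$, $F\preccurlyeq\kappa I$ and total contribution at most $L$. Then $\mathbb E\|\hat g-g\|^2\ge T/(128n)$ on one of them.*

## 4 Consequences for policy learning

### 4.1 Parameter noise removes the dependence on the Fisher information.

Consider an agent that draws $\xi\sim\mathcal N(0,I)$ at the start of each episode and then follows $\pi_{\theta+\sigma\xi}$ [3]. Its expected return is $J_\sigma(\theta)=\mathbb EJ(\theta+\sigma\xi)$. We compute scores and advantages under the sampled parameters, and define $\bar L^2=\mathbb E(\sum_t|\alpha_t|)^2$.

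We run SCONE with $\xi/\sigma$ in place of $\Psi$, and with $\lambda=1/(\sigma\sqrt m)$. The parameter noise now measures the alignments, while the action scores supply the directions in which to look.

**Theorem 5.** *Let $g=\nabla J_\sigma(\theta)$ and $B\ge1+8\log(2nT/\delta)$. Without any condition on $F$, with probability at least $1-\delta$,*

$$\|\hat g-g\|^2\le\min\Big\{\|g\|^2,\ \frac{2\bar L^2}{m}+\frac{12\bar L}{\sigma\sqrt m}\Big\}.$$

Concentrated contributions thus remove the need to choose between paying for the horizon and paying for the dimension [4].

**Corollary 6.** *Let $\varepsilon\le1$ and $\beta,\kappa,L,\bar L\ge1$. Consider either of two settings, with bounds that hold for every $\theta$:*

*(a) $f=J$ has a $\beta$-Lipschitz gradient, $F\preccurlyeq\kappa I$, and the total contribution is at most $L$;*

*(b) $f=J_\sigma$, $\beta=\sigma^{-2}$, and $\mathbb E(\sum_t|\alpha_t|)^2\le\bar L^2$.*

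*With probability at least $1-\delta$, the iteration $\theta\leftarrow\theta+\hat g/(2\beta)$ increases $f$ at every update and finds a point with $\|\nabla f\|\le\varepsilon$. It uses $\tilde O(\beta\kappa L^2\varepsilon^{-6})$ episodes in (a) and $\tilde O(\bar L^2\sigma^{-4}\varepsilon^{-6})$ in (b). The notation hides a single logarithm of $T/\delta$ and the displayed parameters.*

Setting (b) allows any differentiable policy with bounded scores, and needs no smoothness assumption.

### 4.2 Disentangling rewarding outcomes removes the variance of distractors.

A central idea of COCOA is that an action should not inherit the noise of rewards it cannot influence. SCONE achieves this without being told which rewards those are.

In this subsection only, let $Z=\sum_{u\in\mathcal U}Z^u$, where $Z^u\in[0,1]$ is the observed reward from outcome $u$. The return can now be as large as $|\mathcal U|$. Write $g^u=\nabla_\theta\mathbb EZ^u$ and $\lambda_0=\sqrt{\kappa/m}$. We assume that, for a known $D>0$, every possible score $\psi$ satisfies

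$$\sum_u\min\{|\langle\psi,g^u\rangle|,\ \lambda_0\}\le D\lambda_0 . \tag{5}$$

This holds, for example, if reinforcing any one action affects at most $D$ outcomes. We compute the medians $y_j^u$ of Eq. 3 separately for each $Z^u$, and solve Eq. 4 with

$$y_j=\sum_u\operatorname{sign}(y_j^u)\max\{|y_j^u|-\lambda_0,0\},\qquad\lambda=2D\lambda_0 .$$

**Theorem 7.** *Let $\mathcal V=\mathbb E\|\sum_t\alpha_t\psi_t-g\|^2$ be the variance of the estimator with exact advantages. If $B\ge1+8\log(2nT|\mathcal U|/\delta)$, then with probability at least $1-\delta$,*

$$\|\hat g-g\|^2\le\frac{2\mathcal V}m+24DL\sqrt{\frac\kappa m}.$$

The variance of the return does not appear, and outcomes that the agent cannot influence enter only through $\log|\mathcal U|$.

As an example in the spirit of the task interleaving environment of [6], take $\Theta(T)$ independent subtasks. Each is decided by one uniform binary action with its own parameter, and this action has a constant effect on a delayed reward. Then $\kappa=D=1$, both $L$ and $\mathcal V$ are $O(T)$, and $\|g\|^2=\Theta(T)$. SCONE reaches any fixed relative error with $O(\log T)$ episodes, whereas REINFORCE needs $\Omega(T)$.

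### 4.3 Total contribution also governs global policy optimization.

Gradient ascent can stop at a local optimum. To study global optimization, we consider log-linear modifications of a base policy,

$$\pi_\theta(a\mid s)\propto\pi_0(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad\|\phi(s,a)-\phi(s,a')\|\le1,$$

with action set $\mathcal A$ and $F\preccurlyeq\kappa I$ for all $\theta$. Let $\theta^*$ be a global maximizer of $f(\theta)=J(\theta)-\frac\mu2\|\theta\|^2$, which need not be concave. Let $W_\theta$ be the likelihood ratio of an episode under $\pi_\theta$ relative to $\pi_0$.

**Theorem 8.** *Let $\kappa,L,\chi\ge1$ and $\mu,\varepsilon\in(0,1]$ be known. Suppose that $\pi_{\theta^*}$ has total contribution at most $L$, and that $\mathbb E_{\pi_0}W_{\theta^*}^2\le\chi$.*

*(i) From $2n$ episodes of $\pi_0$, one can find $\hat\theta$ with $f(\hat\theta)\ge f(\theta^*)-\varepsilon$ with probability at least $3/4$, provided that, for a universal constant $c_0$,*

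$$n\ge c_0\,\chi\,\kappa^5(\mu\varepsilon)^{-6}\,L^2\log(2nT|\mathcal A|).$$

*(ii) Let $\kappa=\mu=1$, $\chi=|\mathcal A|=2$, $\varepsilon=10^{-5}$ and $T\ge512L^2$. No learner achieves this guarantee with $n\le L^2\log\lfloor T/(2L^2)\rfloor$ rollouts.*

For these fixed parameters, the sample complexity at long horizons is therefore $\Theta(L^2\log T)$. Only the optimum needs to be covered and to have a small total contribution. We assume no realizability, margin or gradient domination.

The proof uses that $\theta^*=\nabla J(\theta^*)/\mu$. The optimal parameter vector is itself a rescaled policy gradient, so it can be described by a small number of observed steps.

## 5 Discussion

We have characterized the number of episodes needed for long-term credit assignment when nothing about the contributions is known in advance. The results support the intuition behind hindsight methods and locate its limit. Concentrated credit can be inferred at a cost logarithmic in the horizon. Diffuse credit can require linearly many episodes, even when exact coefficients would give a low-variance estimator.

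Earlier horizon-free guarantees pay for the size of the state space [11], and earlier sparse gradient estimators assume sparsity in a fixed basis [12, 13]. SCONE instead exploits sparsity over the agent's own experience. App. A gives a fuller comparison.

Our results have several limitations. They are theoretical, and we have not measured $L$ or $\kappa$ for large agents. Theorem 1 improves on REINFORCE only when $\kappa L^2\log T\ll\varepsilon^2T$. Theorem 5 concerns the return of the noisy agent, which can differ from $J$. The guarantees apply to the weighted sum of scores, and the individual credits $\hat c_j$ need not estimate advantages. Finally, the algorithm of Theorem 8 uses exhaustive search, and we do not claim that the exponents of $\varepsilon$ in Corollary 6 and Theorem 8 are optimal.

**Concluding remarks.** In the worst case, the cost of credit assignment is set by how much credit there is to distribute, and only logarithmically by the number of steps among which it is hidden. Learned hindsight models can improve on our rates only by exploiting structure beyond the contribution profile and the bound $\kappa$.

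# Supplementary Materials

## A Related work

The closest work is COCOA [6], which builds on HCA [5]. We take from it the view of credit as contribution, and the idea of separating rewarding outcomes. Arumugam et al. [14] propose information-theoretic measures of the difficulty of credit assignment. Li et al. [7] bound the variance of a Shapley-value gradient estimator in terms of the number of causal actions, and compute these values by counterfactual simulation. Samanta et al. [8] quantify the benefit of an oracle for improvable states, assuming resets and a realizable class of action-value functions. Our upper bounds need only complete episodes, and count every episode used.

The linear growth of the REINFORCE variance with the horizon is standard, see Proposition 1 of [2] for a recent statement. Its contrast with parameter-space exploration is studied in [3, 4, 15]. Huang and Jiang [10] derive Cramér–Rao bounds for policy gradients, and Proposition 4 is a simple bound of this type. Mousavi-Hosseini and Erdogdu [16] analyze policy gradients for linear autoregressive policies under a margin condition, whereas Theorem 8 allows arbitrary bounded rewards and dynamics. We know of no earlier characterization of the sample complexity of policy gradients by the sizes of the advantages.

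Our proofs use several known techniques. Eq. 4 is a Lasso [17] written in terms of estimated inner products, as in [18, 19], and the first half of Lemma 10 is the usual oracle inequality for such programs. A related projection removes noise in differential privacy [20]. Eq. 3 is a median of means [21]. The rate in Theorem 3 parallels the minimax theory of $\ell_p$ balls [22], and its proof combines Fano's inequality with a coordinatewise comparison in the spirit of adaptive sensing [23]. Theorem 8 uses Maurey's approximation argument [24], sample compression [25] and truncated importance sampling [26].

## B Proofs for Section 3

### B.1 Proof of Proposition 2

We state two lemmas in a form that also covers Section 4. In both, the episodes are independent and identically distributed.

**Lemma 9.** *Suppose that each episode carries a vector $Y$ with $\mathbb EY=g$ and $\mathbb E\langle q,Y\rangle^2\le\kappa/4$ whenever $\|q\|\le1$. Let $\bar g_b$ be the group averages of $Y$, and define $y_j$ by Eq. 3. Then*

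$$\mathbb P\Big(\max_j|y_j-\langle\psi_j,g\rangle|>\sqrt{\kappa/m}\Big)\le nT\,e^{-(B-1)/8}.$$

*Proof.* Fix $j$ and condition on its episode. The $B-1$ values $\langle\psi_j,\bar g_b\rangle$ with $b\ne b(j)$ are independent, with mean $\langle\psi_j,g\rangle$ and variance at most $\kappa/(4m)$. By Chebyshev's inequality, each deviates from its mean by more than $\sqrt{\kappa/m}$ with probability at most $1/4$. The median does so only if at least half of the values do. By Hoeffding's inequality, this has probability at most $e^{-(B-1)/8}$. A union bound over $j$ concludes the proof. ∎

**Lemma 10.** *Fix $g$, $\lambda>0$ and a credit rule $C$. Outside an event of probability at most $2^{-B}$, the following holds for every $y$ with $\max_j|y_j-\langle\psi_j,g\rangle|\le\lambda$. Eq. 4 has a minimizer, and*

$$\|\hat g-g\|^2\le\min\{\|g\|^2,\ 2\operatorname{cost}_\lambda(C)\}.$$

*Proof.* Write $g_c=\sum_jc_j\psi_j$. We have $|\sum_jc_jy_j-\langle g_c,g\rangle|\le\lambda\|c\|_1$. After adding the constant $\frac12\|g\|^2$, the objective of Eq. 4 therefore lies between

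$$\tfrac12\|g_c-g\|^2+\lambda\|c\|_1\qquad\text{and}\qquad\tfrac12\|g_c-g\|^2+3\lambda\|c\|_1 .$$

It is continuous and coercive, so a minimizer exists. Comparing the minimizer with an arbitrary $c$ gives

$$\|\hat g-g\|^2\le\|g_c-g\|^2+6\lambda\|c\|_1\qquad\text{for all }c. \tag{6}$$

Taking $c=0$ yields the first bound.

For each group $b$, define $c^b$ by giving step $t$ of each episode in that group the coefficient $C_t/m$, and all other steps the coefficient zero. The right-hand side of Eq. 6 at $c^b$ is nonnegative with mean $\operatorname{cost}_\lambda(C)$. By Markov's inequality, it exceeds twice its mean with probability at most $1/2$. The groups are independent, so this happens for all of them with probability at most $2^{-B}$. ∎

To prove Proposition 2, take $Y=(Z-\frac12)\Psi$. Its mean is $g$, and $\mathbb E\langle q,Y\rangle^2\le q^\top Fq/4\le\kappa/4$ for $\|q\|\le1$. By the choice of $B$, the exceptional events of Lemmas 9 and 10 each have probability at most $\delta/2$. ∎

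### B.2 Proof of Theorem 1

We drop the small advantages, and stop assigning credit once too much has been handed out.

**Lemma 11.** *For every $x>0$, there is a credit rule, given by a function of the episode, with*

$$\sum_t|C_t|\le\frac2x,\qquad\mathbb E\sum_t|C_t|\le\frac{H(x)}x,\qquad\|\mathbb EG-g\|^2\le\kappa H(x).$$

*Proof.* Define

$$\Lambda_t=\sum_{s\le t}|\alpha_s|\mathbf 1\{|\alpha_s|>x\},\qquad H_0=\mathbb E\sum_t\alpha_t^2\mathbf 1\{|\alpha_t|\le x\},$$

so that $H(x)=H_0+x\,\mathbb E\Lambda_T$. Let $\tau$ be the first $t$ with $\Lambda_t>1/x$, or $\infty$ if there is none. Set

$$C_t=\alpha_t\mathbf 1\{|\alpha_t|>x,\ t\le\tau\}.$$

If $x\ge1$, then $C=0$. Otherwise $\sum_t|C_t|\le1/x+1\le2/x$. The second claim follows from $\sum_t|C_t|\le\Lambda_T$.

For the third claim, Markov's inequality gives $\mathbb P(\tau<\infty)\le x\,\mathbb E\Lambda_T$. Since $\{\tau=t\}\in\mathcal F_t$, Eq. 2 yields

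$$\mathbb E\sum_t(\alpha_t-C_t)^2\le H_0+\mathbb E\sum_{t>\tau}\alpha_t^2\le H_0+\tfrac14\mathbb P(\tau<\infty)\le H(x).$$

For any unit vector $q$, Eq. 1 and Cauchy–Schwarz now give

$$\langle q,g-\mathbb EG\rangle^2=\Big(\mathbb E\sum_t(\alpha_t-C_t)\langle q,\psi_t\rangle\Big)^2\le H(x)\,q^\top Fq\le\kappa H(x).\qquad∎$$

To prove Theorem 1, take $x=1/\sqrt{\kappa m}$, so that $\lambda=\kappa x$. Since $\|G\|\le\sum_t|C_t|$, the rule of Lemma 11 has $\mathbb E\|G\|^2\le2H(x)/x^2=2\kappa mH(x)$. Hence

$$\operatorname{cost}_\lambda(C)\le\kappa H(x)+2\kappa H(x)+6\kappa H(x)=9\kappa H(x).$$

The theorem follows from Proposition 2 and $H(x)\le Lx$. ∎

### B.3 A family of hard environments

Fix positive integers $k,p,\kappa$ with $kp\kappa\le T$, and $\eta\ge0$ with $k\eta^2\le\frac14$. The first $kp\kappa$ steps form blocks of length $\kappa$, indexed by $(i,j)\in[k]\times[p]$. In these steps the actions are $\pm1$. Any remaining steps have a single action. The state is the sequence of past actions.

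In block $(i,j)$, the policy is $\pi_\theta(a\mid s)\propto e^{a\theta_{ij}}$. At $\theta=0$ the actions are uniform and the score is $A_te_{ij}$, with $e_{ij}$ a coordinate vector. Thus $F=\kappa I$.

Let $X_{ij}$ be the sum of the actions in block $(i,j)$, divided by $\sqrt\kappa$. A hidden vector $v\in[p]^k$ selects one *active* block $(i,v_i)$ for each $i$. We write $\mathbf 1_v\in\mathbb R^{kp}$ for the indicator of the active blocks. The only reward is a Bernoulli variable at the last step, drawn afresh in each rollout, with mean

$$\frac12+\frac14\sin\Big(\eta\sum_{i=1}^k\sin X_{iv_i}\Big). \tag{7}$$

**Lemma 12.** *At $\theta=0$, the advantages vanish outside the active blocks and satisfy $|\alpha_t|\le\eta/(4\sqrt\kappa)$ inside them. Moreover, $g=\gamma\mathbf 1_v$, where $\gamma\ge\eta\sqrt\kappa/16$ does not depend on $v$.*

*Proof.* Flipping an inactive action leaves Eq. 7 unchanged. Flipping an active one changes it by at most $\eta/(2\sqrt\kappa)$. The actions are independent and uniform, so the absolute advantage is at most half of this amount.

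By Eq. 1, $g_{ij}=\sqrt\kappa\,\mathbb E[(Z-\frac12)X_{ij}]$, which vanishes for inactive blocks. Let $X$ have the common law of the $X_{ij}$. By independence, symmetry and the addition formula for the sine, every active coordinate equals

$$\gamma=\frac{\sqrt\kappa}4\ \mathbb E[X\sin(\eta\sin X)]\ \big(\mathbb E\cos(\eta\sin X)\big)^{k-1}.$$

The last factor is at least $(1-\eta^2/2)^{k-1}\ge7/8$. Differentiating $\mathbb E\cos(sX)=\cos^\kappa(s/\sqrt\kappa)$ at $s=1$ gives

$$\mathbb E[X\sin X]=\sqrt\kappa\sin(1/\sqrt\kappa)\cos^{\kappa-1}(1/\sqrt\kappa)\ge\tfrac12\sin1>0.42 .$$

Using $|\sin z-z|\le|z|^3/6$, $\mathbb E|X|\le1$ and $\eta^2\le\frac14$, we obtain $\mathbb E[X\sin(\eta\sin X)]\ge(0.42-\frac1{24})\eta$. The claim follows since $\frac78(0.42-\frac1{24})>\frac14$. ∎

**Lemma 13.** *Let $p\ge256$ and $n\eta^2\le\frac38\log p$. For every learner that completes $n$ rollouts and outputs $z\in\mathbb R^{kp}$, there is a $v$ for which $\|z-\mathbf 1_v\|^2\ge k/4$ with probability at least $1/2$.*

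*Proof.* Only the terminal rewards depend on $v$. The learner thus adaptively chooses $n$ action sequences and observes one Bernoulli variable for each. Draw $v$ uniformly, and let $\hat v_i\in\arg\max_jz_{ij}$.

Fix $i$ and condition on the other entries of $v$. Let $P_j$ be the law of the interaction when $v_i=j$. Let $P_0$ be its law when term $i$ is deleted from the sum in Eq. 7. For any action sequence, the two reward means lie in $[\frac14,\frac34]$ and differ by at most $\eta/4$. The divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$, so the chain rule gives

$$\mathrm{KL}(P_j\,\|\,P_0)\le n\eta^2/3\le\tfrac18\log p .$$

The mutual information between $v_i$ and the interaction is at most the average of these divergences. By Fano's inequality,

$$\mathbb P(\hat v_i=v_i)\le\frac{\frac18\log p+\log2}{\log p}\le\frac14 .$$

By Markov's inequality, with probability at least $1/2$ we have $\hat v_i\ne v_i$ for at least $k/2$ indices. For each such index, $z_{i\hat v_i}\ge z_{iv_i}$, and hence $(1-z_{iv_i})^2+z_{i\hat v_i}^2\ge\frac12$. The claim therefore holds on average over $v$, and thus for some $v$. ∎

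### B.4 Proof of Theorem 3

Write $\ell=\log(T/(\kappa n))\ge8\log2$ and $x_n=\sqrt{\ell/(\kappa n)}$. Every envelope satisfies

$$h(y)\ge h(x)\min\{1,y/x\}\qquad\text{for all }x,y>0. \tag{8}$$

The ratio $h(x)/x^2$ decreases strictly and continuously from $\infty$ to $0$, so $x_*$ is well defined.

**Lower bound.** We use the family of App. B.3 with

$$x=\min\{x_*,x_n/2\},\qquad\eta=x\sqrt\kappa,\qquad k=\Big\lfloor\frac{h(x)}{\kappa x^2}\Big\rfloor,\qquad p=\Big\lfloor\frac T{\kappa n}\Big\rfloor .$$

Since $x\le x_*$, we have $k\ge1$, and therefore $h(x)/2\le k\eta^2\le h(x)\le\frac14$. If $x=x_*$ then $k=1$, and otherwise $k\le n/\ell$. In both cases $k\le n$, so $kp\kappa\le T$.

By Lemma 12, only $k\kappa$ steps can have a nonzero advantage, each of size at most $x$. Together with Eq. 8, this gives

$$H(y)\le k\kappa x^2\min\{1,y/x\}\le h(x)\min\{1,y/x\}\le h(y).$$

All problems of the family thus belong to $\mathcal M(T,\kappa,h)$.

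We have $p\ge256$ and $\log p\ge\ell-\log2\ge\frac78\ell$. Hence $n\eta^2\le\ell/4\le\frac38\log p$, and Lemma 13 applies to $z=\hat g/\gamma$. For some $v$, with probability at least $1/2$,

$$\|\hat g-g\|^2\ge\frac{k\gamma^2}4\ge\frac{\kappa k\eta^2}{2^{10}}\ge\frac{\kappa h(x)}{2^{11}}\ge\frac\rho{2^{12}},$$

where the last step uses Eq. 8.

**Upper bound.** Lemma 11 at $x_*$ gives $\|g\|\le\sqrt{\kappa h(x_*)}+h(x_*)/x_*=2\kappa x_*$. Hence $\|g\|^2\le4\kappa h(x_*)$.

Take $B=\lceil1+8\log(8nT)\rceil$. As $n\le T$ and $\ell\ge0.01\log T$, we have $B=O(\ell)$.

If $n\ge B$, we run SCONE with $m=\lfloor n/B\rfloor$, so that $1/\sqrt{\kappa m}=O(x_n)$. By Theorem 1 with $\delta=\frac14$ and Eq. 8, the squared error is at most $\min\{4\kappa h(x_*),\,O(\kappa h(x_n))\}=O(\rho)$.

If $n<B$, we return zero. In this case $x_*\le1/(2\sqrt\kappa)=O(x_n)$, so $4\kappa h(x_*)=O(\rho)$ by Eq. 8. ∎

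**The variance of COCOA on these problems.** Let $\kappa=1$ and $U=R$. Before the last step, the exact coefficient of the outcome $R=1$ is $Q^\pi(s,a)/V^\pi(s)-1$. Step $t<T$ therefore adds to the COCOA estimate a vector of norm $Z|\alpha_t|/V^\pi(S_t)$. Here $|\alpha_t|$ is determined by $S_t$, and $V^\pi\ge\frac14$, so the second moment of this vector is at most $4\mathbb E\alpha_t^2$. The last step adds a vector of norm at most one. All these vectors are orthogonal, so Eq. 2 bounds the total second moment by $2$.

### B.5 Proof of Proposition 4

We use the family of App. B.3 with $k=1$ and $p=\lfloor T/\kappa\rfloor$. For small $\eta$, its total contribution is at most $L$.

Let $P_0$ be the law of the interaction at $\eta=0$, and $P_{v,\eta}$ its law when block $v$ is active. Under $P_0$, the rewards are fair coins and $g=0$. Given the past and the chosen actions, the likelihood ratio of each reward has second moment at most $1+\eta^2/4$ under $P_0$. The chi-square divergence of $P_{v,\eta}$ from $P_0$ is thus at most $(1+\eta^2/4)^n-1$.

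Unbiasedness, Lemma 12 and Cauchy–Schwarz give

$$\frac{\kappa\eta^2}{256}\le\big(\mathbb E_{v,\eta}\,\hat g_v-\mathbb E_0\,\hat g_v\big)^2\le\big((1+\eta^2/4)^n-1\big)\,\mathbb E_0\,\hat g_v^2 .$$

Letting $\eta\to0$ yields $\mathbb E_0\hat g_v^2\ge\kappa/(64n)$. We sum over the $p\ge T/(2\kappa)$ coordinates. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 5

We can differentiate $J_\sigma$ through the Gaussian density, since $J$ is bounded. We can also differentiate it through $J$, since $\|\nabla J\|\le T$. This gives

$$\nabla J_\sigma(\theta)=\mathbb E\big[(Z-\tfrac12)\xi/\sigma\big]=\mathbb E\sum_t\alpha_t\psi_t .$$

By the first expression, Lemma 9 applies to $Y=(Z-\frac12)\xi/\sigma$ with $\sigma^{-2}$ in place of $\kappa$. By the second, the credit rule $C_t=\alpha_t$ is unbiased. It satisfies $\mathbb E\|G\|^2\le\bar L^2$ and $\mathbb E\sum_t|C_t|\le\bar L$, so its cost is at most $\bar L^2/m+6\bar L/(\sigma\sqrt m)$. Lemma 10 concludes the proof. ∎

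### C.2 Proof of Corollary 6

In setting (b), $\nabla^2J_\sigma=\sigma^{-2}\,\mathbb E[(Z-\frac12)(\xi\xi^\top-I)]$ has operator norm at most $\sigma^{-2}$. Thus $\nabla f$ is $\beta$-Lipschitz in both settings.

Let $N=\lfloor32\beta/\varepsilon^2\rfloor+1$. Each iteration uses a fresh batch with failure probability $\delta/N$. By Theorems 1 and 5, we can ensure $\|\hat g-\nabla f\|\le\min\{\varepsilon/2,\|\nabla f\|\}$ with $m=O(\kappa L^2\varepsilon^{-4})$ in (a) and $m=O(\bar L^2\sigma^{-2}\varepsilon^{-4})$ in (b).

We stop as soon as $\|\hat g\|\le\varepsilon/2$, which implies $\|\nabla f\|\le\varepsilon$. Otherwise, $\langle\hat g,\nabla f\rangle\ge\frac12\|\hat g\|^2$ gives

$$f\Big(\theta+\frac{\hat g}{2\beta}\Big)-f(\theta)\ge\frac{\|\hat g\|^2}{4\beta}-\frac{\|\hat g\|^2}{8\beta}>\frac{\varepsilon^2}{32\beta}.$$

Since $f\in[0,1]$, we stop within $N$ iterations, having used at most $NBm$ episodes. ∎

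### C.3 Proof of Theorem 7

Apply Lemma 9 to $Y=(Z^u-\frac12)\Psi$ for each $u$. With probability at least $1-\delta/2$, we have $|y_j^u-\langle\psi_j,g^u\rangle|\le\lambda_0$ for all $j$ and $u$.

On this event, the thresholded value of $y_j^u$ lies between $0$ and $\langle\psi_j,g^u\rangle$, and within $2\lambda_0$ of the latter. Its error is therefore at most $2\min\{|\langle\psi_j,g^u\rangle|,\lambda_0\}$. Summing over $u$ and using Eq. 5 gives $|y_j-\langle\psi_j,g\rangle|\le2D\lambda_0=\lambda$.

The credit rule $C_t=\alpha_t$ is unbiased and has cost $\mathcal V/m+12D\lambda_0L$. The theorem follows from Lemma 10, which uses no bound on the return. ∎

### C.4 Proof of Theorem 8

We prove (i) with error $5\varepsilon$, which changes only $c_0$. Set

$$\Delta=\frac\varepsilon{\sqrt\kappa},\qquad\zeta=\frac{\mu\Delta}6,\qquad k=\Big\lceil\frac{100L^2}{\zeta^2}\Big\rceil,\qquad K=\frac\chi\varepsilon .$$

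**Algorithm.** Let $\mathcal D$ consist of the vectors $\pm(\phi(S_t,A_t)-\phi(S_t,a))$, over all steps of the first $n$ episodes and all actions $a$. It contains zero and has at most $2nT|\mathcal A|$ elements, each of norm at most one. Define the candidate set

$$\Theta=\Big\{\frac{10L}{\mu k}\sum_{i=1}^kz_i\ :\ z_1,\dots,z_k\in\mathcal D\Big\}.$$

Using the other $n$ episodes, we return the $\hat\theta\in\Theta$ that maximizes the empirical version of

$$f_K(\theta)=\mathbb E_{\pi_0}[\min\{W_\theta,K\}\,Z]-\tfrac\mu2\|\theta\|^2 .$$

**Some candidate is close to the optimum.** Let $g^*=\nabla J(\theta^*)=\mu\theta^*$. Apply Lemma 11 to $\pi_{\theta^*}$ with $x=\zeta^2/(\kappa L)$. Under $\pi_{\theta^*}$, the resulting rule has squared bias at most $\kappa Lx=\zeta^2$, and $\mathbb E\sum_t|C_t|\le L$.

Let $\bar G$ and $\bar M$ be the averages of $W_{\theta^*}G$ and $W_{\theta^*}\sum_t|C_t|$ over the first $n$ episodes. Then $\mathbb E\bar M\le L$. Since $\|G\|\le2/x$,

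$$\mathbb E\|\bar G-g^*\|^2\le\zeta^2+\frac{4\chi}{x^2n}\le2\zeta^2,$$

where we used that $n\ge4\chi\kappa^2L^2/\zeta^6$ for large enough $c_0$. By Markov's inequality, we have both $\|\bar G-g^*\|\le5\zeta$ and $\bar M\le10L$ with probability at least $0.82$.

Every score of $\pi_{\theta^*}$ on these episodes has the form $\sum_a\pi_{\theta^*}(a\mid S_t)(\phi(S_t,A_t)-\phi(S_t,a))$. On the event above, $\bar G/(10L)$ therefore lies in the convex hull of $\mathcal D$, and is the mean of some distribution on $\mathcal D$. The average of $k$ independent draws from this distribution has mean squared error at most $1/k$. Hence some $\tilde\theta\in\Theta$ satisfies $\|\mu\tilde\theta-\bar G\|\le10L/\sqrt k\le\zeta$. It follows that $\|\tilde\theta-\theta^*\|\le6\zeta/\mu=\Delta$.

**This candidate has a high truncated value.** Since $\max\{W-K,0\}\le W^2/(4K)$, we have $f_K(\theta^*)\ge f(\theta^*)-\varepsilon/4$.

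Write $q=\tilde\theta-\theta^*$. Differentiating the episode probabilities along the segment from $\theta^*$ to $\tilde\theta$ gives

$$\mathbb E_{\pi_0}|W_{\tilde\theta}-W_{\theta^*}|\le\int_0^1\mathbb E_{\theta^*+sq}|\langle\Psi,q\rangle|\,ds\le\sqrt\kappa\,\Delta=\varepsilon .$$

Moreover, $\mu\|\theta^*\|=\|g^*\|\le\sqrt\kappa/2$ by Eq. 1. The penalty thus changes by at most $\sqrt\kappa\Delta/2+\mu\Delta^2/2\le\varepsilon$. Altogether, $f_K(\tilde\theta)\ge f(\theta^*)-3\varepsilon$.

**The selection is accurate.** The variable $\min\{W_\theta,K\}Z$ lies in $[0,K]$ and has second moment at most $K$. The second batch is independent of $\Theta$. By Bernstein's inequality and a union bound, all empirical values are within $\varepsilon$ of $f_K$, except with probability

$$2\,(2nT|\mathcal A|)^k\exp\Big(-\frac{n\varepsilon^2}{3K}\Big).$$

As $Kk/\varepsilon^2=O(\chi\kappa L^2\mu^{-2}\varepsilon^{-5})$, this is at most $0.05$ for large enough $c_0$. Since $f\ge f_K$ everywhere, with probability at least $0.77$,

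$$f(\hat\theta)\ge f_K(\hat\theta)\ge f_K(\tilde\theta)-2\varepsilon\ge f(\theta^*)-5\varepsilon .$$

**Lower bound.** We use the environments of App. B.3 with blocks of length one, $k=\lceil L^2\rceil\le2L^2$, $\eta=1/(2\sqrt k)$ and $p=\lfloor T/(2L^2)\rfloor\ge256$. The base policy is uniform, and the feature of action $a$ at step $(i,j)$ is $ae_{ij}/2$.

For every $\theta$, the actions are independent and $F\preccurlyeq I/4$. Only the $k$ active steps can have a nonzero advantage, each of size at most $\eta/2$. The total contribution is therefore at most $\sqrt k/4\le L$.

Here $\nabla_\theta\Psi=-F$ is deterministic, so $\nabla^2J=\mathbb E[(Z-\frac12)(\Psi\Psi^\top-F)]$ has operator norm at most $\frac14$. For $\mu=1$, the objective $f$ is thus $\frac34$-strongly concave with a $\frac54$-Lipschitz gradient. Its maximizer is unique, vanishes on the inactive coordinates, and is invariant under permutations of the active ones. Hence $\theta^*=\gamma'\mathbf 1_v$, where $\gamma'$ does not depend on $v$.

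Lemma 12, with the features halved, gives $\|\nabla f(0)\|\ge\sqrt k\,\eta/32=1/64$. It follows that $\|\theta^*\|\ge1/80$. We also have $\|\theta^*\|=\|\nabla J(\theta^*)\|\le\frac14$, so

$$\mathbb E_{\pi_0}W_{\theta^*}^2=\prod_{i,j}\big(1+\tanh^2(\theta^*_{ij}/2)\big)\le e^{\|\theta^*\|^2/4}\le2 .$$

All assumptions of the theorem therefore hold.

If $n\le L^2\log p$, then $n\eta^2\le\frac14\log p$, and Lemma 13 applies to $z=\hat\theta/\gamma'$. For some $v$, with probability at least $1/2$, we have $\|\hat\theta-\theta^*\|^2\ge\|\theta^*\|^2/4\ge1/25600$. By strong concavity,

$$f(\theta^*)-f(\hat\theta)\ge\frac38\cdot\frac1{25600}>10^{-5}.\qquad∎$$
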